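\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cX}{\mathcal X}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\LSR}{\mathsf{LinearSwapReg}}

\title{Linear Swap Regret Minimization Through Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit linear swap regret over a general convex body in $\R^d$. Anagnostides, Farina, Fishelson, Luo, and Schneider (COLT~'26) proved that, after a one-time change of coordinates, an efficient algorithm keeps this regret at $O(d\sqrt T)$.

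We give a shorter proof from first principles, with the explicit bound $4(d+1)\sqrt T$. The learner maintains a matrix $U$ and plays the strategy $p$ that minimizes $\|Up\|$. Losses and deviations are then bounded by a single identity, $\|N\|_F^2=\E\|Np\|^2$, for a suitable distribution over strategies. The proof does not invoke the minimax theorem, John's theorem, polarity, or symmetrization. It extends to swap deviations with polynomial dimension. We also shorten the proof of the matching $\Omega(d\sqrt T)$ lower bound and obtain it with an oblivious adversary.
\end{abstract}

\section{Introduction}

In online linear optimization, a learner picks a point of a convex set $\cP\subset\R^d$ in each round and then pays a linear loss. Its \emph{linear swap regret} is the amount it could have saved by passing all of its choices through one affine map from $\cP$ to itself. Constant maps give external regret, and on the simplex the notion is ordinary swap regret~\citep{BM07}. When all players of a game keep it sublinear, their empirical play approaches the set of linear correlated equilibria~\citep{GGM08,FP23}.

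The classical method of \citet{GGM08} learns over the set of these affine maps. \citet{DFFPS25} showed that this set is intractable when $\cP$ is given by an oracle, and nevertheless found a polynomial-time algorithm with regret $O(d^4\sqrt T)$. \citet{AFFLS26} reached the optimal rate $O(d\sqrt T)$ by running the response-based approachability algorithm of \citet{BS15} in coordinates given by a John ellipsoid. The purpose of this paper is to prove their theorem more simply.

\subsection{Our results}

Losses are normalized so that $|\ip{\ell,p}|\le1$ for all $p\in\cP$. We give a new proof of the following result.

\begin{theorem}[\citealp{AFFLS26}, Theorems 1.1 and 3.12]\label{thm:intro}
For every convex body $\cP\subset\R^d$, some online algorithm has linear swap regret $O(d\sqrt T)$. After one change of coordinates, which depends only on $\cP$, each round takes polynomial time given a linear optimization oracle for $\cP$.
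\end{theorem}

As in the original theorem, the change of coordinates is not counted in the running time. Ours comes from the smallest ellipsoid containing $\cP$, and theirs from the largest ellipsoid inside $\conv(\cP\cup-\cP)$. Our algorithm also works in their coordinates (Appendix~\ref{app:compare}), so it requires no additional preprocessing.

The same argument gives regret $O(\sqrt{dDT})$ against deviations that are linear in $D$ features (Theorem~\ref{thm:poly}). We also give a short proof of their lower bound, replacing the adaptive adversary by a fixed sequence of losses.

\begin{theorem}\label{thm:introlb}
For every $d\ge2$ there is a centrally symmetric convex body in $\R^d$ on which, for $T\ge d^4$, every learner has expected linear swap regret $\Omega(d\sqrt T)$ against some fixed sequence of losses.
\end{theorem}

\paragraph{Technical approach}
From \citet{AFFLS26} and \citet{BS15} we keep the plan of comparing actual play with fictitious best responses and bounding the difference in a well-chosen Euclidean norm. We simplify both the choice of play and the choice of norm.

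The original algorithm approaches a target set by solving a zero-sum game between $\cP$ and the loss set in each round. For linear swap regret, however, a fictitious loss need not be one that the adversary could have played. Allowing any unit vector turns the game into a nearest-point problem. The loss set, the target set, and the minimax theorem then disappear.

The original geometric argument symmetrizes $\cP$, transfers endomorphisms to the symmetrized body, takes John's decomposition at its contact points, and estimates each endomorphism along the supporting hyperplanes there. We instead put an isotropic distribution on the strategies themselves, in homogeneous coordinates. The Frobenius norm of any linear map is then at most the largest norm it attains on $\cP$. Losses and endomorphisms are defined by their values on $\cP$, so both bounds are immediate.

\section{Preliminaries}\label{sec:prelim}

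We write $\|\cdot\|$ for the Euclidean norm. For matrices, $\ip{M,N}=\tr(M^\top N)$ and $\|M\|_F^2=\ip{M,M}$. Thus $\ip{M,\ell p^\top}=\ip{\ell,Mp}$ and $\|\ell p^\top\|_F=\|\ell\|\|p\|$. A convex body is a compact convex set with nonempty interior. The oracle returns a \emph{best response} $b(u)\in\arg\min_{p\in\cP}\ip{u,p}$ to any vector $u$. Running time counts oracle calls and real arithmetic operations.

\paragraph{Linear swap regret}
In round $t$ the learner plays $p_t\in\cP$ and then observes $\ell_t$. We define
\[
\LSR_T=\max_\phi\sum_{t=1}^T\ip{\ell_t,p_t-\phi(p_t)},
\]
where $\phi$ ranges over the \emph{affine endomorphisms} of $\cP$, the affine maps with $\phi(\cP)\subseteq\cP$.

\paragraph{Homogeneous coordinates}
Let $n=d+1$. Replace each strategy $p$ by $(p,1)$, each loss $\ell$ by $(\ell,0)$, and each map $p\mapsto Cp+a$ by the matrix $M=\left(\begin{smallmatrix}C&a\\0&1\end{smallmatrix}\right)$. Then $\cP$ is a compact convex set spanning $\R^n$, and every deviation is a matrix with $M\cP\subseteq\cP$. We may also change basis by any invertible $A$, through $p\mapsto Ap$, $\ell\mapsto A^{-\top}\ell$, and $M\mapsto AMA^{-1}$. Neither operation changes the incurred losses or the regret, and a best response still costs one oracle call.

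\section{Efficient linear swap regret minimization via least squares}\label{sec:main}

We work in homogeneous coordinates throughout this section. We first bound the regret in terms of Euclidean norms, and then choose a basis in which those norms are small.

\subsection{The least-squares algorithm}

Algorithm~\ref{alg:ls} accumulates the matrices $\ell_tp_t^\top$ of actual play. From each one it subtracts the matrix $u_tq_t^\top$ of a fictitious round, in which a loss $u_t$ meets its best response $q_t$.

\begin{algorithm}[ht]
\caption{Least-squares swap regret minimization}\label{alg:ls}
\DontPrintSemicolon
$U_0\gets0\in\R^{n\times n}$\;
\For{$t=1,2,\dots$}{
  Choose $p_t\in\arg\min_{p\in\cP}\|U_{t-1}p\|$\;
  Set $u_t\gets U_{t-1}p_t/\|U_{t-1}p_t\|$ (or $u_t\gets0$ if $U_{t-1}p_t=0$), and $q_t\gets b(u_t)$\;
  Play $p_t$ and observe $\ell_t$\;
  $U_t\gets U_{t-1}+\ell_tp_t^\top-u_tq_t^\top$\;
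}
\end{algorithm}

\begin{lemma}\label{lem:online}
Suppose that $\|p\|\le r$ on $\cP$ and $\|\ell_t\|\le1$ for all $t$. For every matrix $M$ with $M\cP\subseteq\cP$, Algorithm~\ref{alg:ls} satisfies
\[
\sum_{t=1}^T\ip{\ell_t,p_t-Mp_t}\le2r\sqrt T\,\|I-M\|_F.
\]
\end{lemma}

\begin{proof}
Write $U=U_{t-1}$. Since $Up_t$ is the point of the convex set $U\cP$ nearest the origin, $\ip{Up_t,Uq_t-Up_t}\ge0$. Hence
\begin{equation}\label{eq:step}
\ip{u_t,Uq_t}\ge\|Up_t\|\ge\ip{\ell_t,Up_t},
\end{equation}
where all three terms vanish if $Up_t=0$. So the increment $\ell_tp_t^\top-u_tq_t^\top$ has nonpositive inner product with $U$. Its norm is at most $2r$, and therefore $\|U_t\|_F^2\le\|U_{t-1}\|_F^2+4r^2$. Summing gives $\|U_T\|_F\le2r\sqrt T$.

Since $q_t$ is a best response to $u_t$ and $Mq_t\in\cP$, we have $\ip{u_t,q_t-Mq_t}\le0$. Thus
\begin{equation}\label{eq:regret}
\sum_{t=1}^T\ip{\ell_t,p_t-Mp_t}
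\le\sum_{t=1}^T\bigl(\ip{\ell_t,p_t-Mp_t}-\ip{u_t,q_t-Mq_t}\bigr)
=\ip{I-M,U_T},
\end{equation}
and Cauchy--Schwarz finishes the proof.
\end{proof}

\subsection{Preconditioning by a distribution over strategies}

The basis comes from the elementary half of the theorem of \citet{KW60} on optimal designs, which we prove here. It is a close relative of John's theorem. Because it optimizes over distributions rather than ellipsoids, the decomposition of the identity holds by construction.

\begin{lemma}\label{lem:basis}
Let $\cX$ be a compact set spanning $\R^n$. After a change of basis, every $x\in\cX$ and every matrix $N$ with $n$ columns satisfy
\[
\|x\|\le\sqrt n\qquad\text{and}\qquad\|N\|_F\le\max_{y\in\cX}\|Ny\|.
\]
\end{lemma}

\begin{proof}
Let $H=\E_{y\sim\pi}\,yy^\top$ maximize the determinant over the compact set $\conv\{yy^\top:y\in\cX\}$. Since $\cX$ spans $\R^n$, $H$ is positive definite. Changing basis by $H^{-1/2}$ scales all these determinants equally, so we may assume that $H=I$. For $x\in\cX$ and $s\in[0,1]$, maximality gives
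\[
1\ge\det\bigl((1-s)I+s\,xx^\top\bigr)=1+s\,(\|x\|^2-n)+O(s^2).
\]
Letting $s\to0$ yields $\|x\|^2\le n$. The second claim follows from $\|N\|_F^2=\tr(NHN^\top)=\E_{y\sim\pi}\|Ny\|^2$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\cP\subset\R^d$ be a convex body. Pass to homogeneous coordinates and run Algorithm~\ref{alg:ls} in the basis that Lemma~\ref{lem:basis} gives for $\cP$. For every $T$ and all losses with $|\ip{\ell_t,p}|\le1$ on $\cP$,
\[
\LSR_T\le4(d+1)\sqrt T.
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:basis} gives $\|p\|\le\sqrt n$ on $\cP$. With $N=\ell_t^\top$ it gives $\|\ell_t\|\le1$. With $N=I-M$ it gives $\|I-M\|_F\le2\sqrt n$, because $p$ and $Mp$ both lie in $\cP$. By Lemma~\ref{lem:online}, the regret is at most $4n\sqrt T$.
\end{proof}

A round consists of one convex quadratic minimization over $\cP$, one best response, and a rank-two update. Even a crude solution of the minimization suffices. Appendix~\ref{app:approx} gives a short loop that makes $O(t\log(2t))$ oracle calls in round $t$, with $O(d^2)$ arithmetic operations per call, and only raises the constant $4$ to $5$. This establishes Theorem~\ref{thm:intro}.

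\section{Extension to deviations with polynomial dimension}

We return to the original body $\cP\subset\R^d$. Let $m:\cP\to\R^D$ be a continuous feature map whose first $d$ coordinates are $p$. Following \citet{Z25}, let $\Phi^m$ consist of the maps from $\cP$ to itself of the form $p\mapsto Mm(p)$. The learner now plays distributions $\mu_t$, and its regret against $\phi\in\Phi^m$ is $\sum_t\E_{p\sim\mu_t}\ip{\ell_t,p-\phi(p)}$.

\citet[Theorem 4.4]{AFFLS26} bound this regret in terms of norms, by solving a game over all distributions on $\cP$ in each round. Our argument gives a bound in terms of the dimensions alone, and it uses only best responses.

\begin{theorem}\label{thm:poly}
After a one-time change of coordinates, regret at most $5\sqrt{dDT}$ against $\Phi^m$ is achievable with $O(t\log(2t))$ evaluations of $b$ and $m$ in round $t$.
\end{theorem}

The proof applies Lemma~\ref{lem:basis} once to the strategies and once to the features. It appears in Appendix~\ref{app:proofs}.

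\section{A matching lower bound with an oblivious adversary}\label{sec:lb}

Let $d\ge2$ and $k=\lfloor d/2\rfloor$. Let $\cP=B_1^k\times B_\infty^{d-k}$ be the product of the unit $\ell_1$ and $\ell_\infty$ balls of the indicated dimensions. The following statement implies Theorem~\ref{thm:introlb}.

\begin{theorem}\label{thm:lb}
Let $T\ge k^4$. For every randomized learner on $\cP$, some fixed sequence of normalized losses gives $\E[\LSR_T]\ge k\sqrt T/160$.
\end{theorem}

The body, the losses on its first factor, and the deviations we use all come from \citet{AFFLS26}. We change the losses on the second factor. This lets one moment inequality replace their thresholding, decoupling, and concentration steps.

\paragraph{The setup}
We allow $|\ip{\ell,p}|\le2$ and assume that $T=k^2h$ for an integer $h$. Halving the losses costs a factor of $2$. Rounding $T$ down to a multiple of $k^2$ costs at most $\sqrt2$ and preserves $T\ge k^4$.

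Let $\rho$ be the supremum of the learner's expected regret over fixed sequences of length $T$. Appending zero losses does not change regret. Hence $\E[\LSR_t]\le\rho$ for every $t\le T$ and every random sequence drawn independently of the learner.

Split time into $k$ phases, and each phase into $k$ blocks of $h$ consecutive rounds. Let $\mathcal T_{ij}$ be block $j$ of phase $i$. For $t\in\mathcal T_{ij}$, use the loss
\[
\ell_t=\Bigl(-e_i-\tfrac12\sum_{i'>i}e_{i'},\ \ \sigma_te_j\Bigr),
\]
where the $\sigma_t$ are independent uniform signs. Write the learner's strategy as $(x_t,y_t)$, and define
\[
\alpha_{ij}=\frac1h\,\E\sum_{t\in\mathcal T_{ij}}x_{t,i},
\qquad
\alpha=\frac1{k^2}\sum_{i,j}\alpha_{ij}.
\]

\paragraph{Following the phases}
A learner with small regret must, on average, put weight on coordinate $i$ during phase $i$.

\begin{lemma}\label{lem:follow}
$\alpha\ge\frac12-k\rho/T$.
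\end{lemma}

\paragraph{The cost of following}
Such weight reveals the phase to a linear deviation, which can then exploit the random signs.

\begin{lemma}\label{lem:cost}
$\rho\ge\alpha^2k\sqrt T/(2\sqrt3)$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:proofs}. If $\rho\ge T/(4k)$, then $\rho\ge k\sqrt T/4$ because $T\ge k^4$. Otherwise $\alpha\ge1/4$, and so $\rho\ge k\sqrt T/(32\sqrt3)$. Since $2\sqrt2\cdot32\sqrt3<160$, this proves Theorem~\ref{thm:lb}.

\section{Conclusions and future research}

The optimal upper bound on linear swap regret follows from two first-order conditions, one for a nearest point and one for a largest determinant. We have not addressed the question of \citet{AFFLS26} whether the same rate is achievable when the preprocessing must also run in oracle-polynomial time. Our lower bound also leaves open the optimal rate for $T$ well below $d^4$.

\appendix

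\section{Further related work}

The squared-norm recursion in Lemma~\ref{lem:online} goes back to \citet{B56}. The pair $(u_t,q_t)$ is close to the semi-separation oracle of \citet[Section 4.1]{DFFPS25}, which turns a failed search for a fixed point into an inequality valid for all endomorphisms. They pass that inequality to an ellipsoid method, whereas Algorithm~\ref{alg:ls} subtracts one rank-one matrix and moves on.

\citet{FP26} give another route to linear and nonlinear swap regret. Their learner best responds to multicalibrated forecasts, which it obtains by solving expected variational inequalities. Their bound on linear swap regret is stated in terms of norm parameters of the instance.

The determinant problem in Lemma~\ref{lem:basis} is dual to finding the smallest enclosing ellipsoid; see \citet{T16} for this duality and for algorithms. Related distributions are standard tools for exploration in linear bandits~\citep{BCK12,HK16}.

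\section{Comparison with the response-based algorithm}\label{app:compare}

Section~\ref{sec:main} does not depend on this appendix. Here we show that its two lemmas also cover the coordinates and the algorithm of \citet{AFFLS26}. We adopt their convention $0\in\cP$ and write $B$ for the Euclidean unit ball of $\R^d$.

\begin{proposition}\label{prop:john}
Suppose that $B$ is an ellipsoid of largest volume in $K=\conv(\cP\cup-\cP)$. Then Algorithm~\ref{alg:ls}, run on $\cP\times\{1\}$ with no further change of basis, has $\LSR_T\le2\sqrt{10d(d+1)T}$.
\end{proposition}

\begin{proof}
Let $\cL=K^\circ$ be the set of all normalized losses. Apply Lemma~\ref{lem:basis} to $\cL$ and rescale by $1/\sqrt d$. This gives coordinates in which
\begin{equation}\label{eq:dual}
\cL\subseteq B\qquad\text{and}\qquad\|N\|_F\le\sqrt d\,\max_{\ell\in\cL}\|N\ell\|\quad\text{for all }N.
\end{equation}
In these coordinates $B\subseteq K$. If $QB\subseteq K$ with $Q$ positive definite, then $\|Q\ell\|\le1$ on $\cL$, so $\|Q\|_F^2\le d$. By the AM--GM inequality, $\det Q\le1$, with equality only for $Q=I$. Thus $B$ is the unique centered ellipsoid of largest volume in $K$. These coordinates therefore differ from the given ones by an orthogonal map, and \eqref{eq:dual} holds in the given ones too.

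By \eqref{eq:dual}, $\|\ell_t\|\le1$, and $\|p\|\le\sqrt d$ on $\cP$. Let $\phi(p)=Cp+a$ be an endomorphism. Then $a=\phi(0)\in\cP$. Also $Cp=\phi(p)-\phi(0)$ gives $C^\top\cL\subseteq2\cL$, so $\|C\|_F\le2\sqrt d$. The homogeneous matrix of $\phi$ thus satisfies
\[
\|I-M\|_F^2=\|I_d-C\|_F^2+\|a\|^2\le10d.
\]
Apply Lemma~\ref{lem:online} with $r=\sqrt{d+1}$.
\end{proof}

Their algorithm takes $(p_t,u_t)$ to be a saddle point of $\ip{u,U_{t-1}p}$, with $u$ restricted to the loss set. Such a pair satisfies $\|u_t\|\le1$ and $\ip{u_t,U_{t-1}q_t}\ge\ip{\ell_t,U_{t-1}p_t}$. The proof of Lemma~\ref{lem:online} needs nothing else from the pair, so Proposition~\ref{prop:john} also holds for their algorithm.

Restricting $u_t$ to the loss set matters for their separate guarantee on profile swap distance (their Corollary 3.5). With that restriction, the guarantee follows from the bound on $\|U_T\|_F$. We do not claim it for the unrestricted step.

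\section{Extension under approximate least squares}\label{app:approx}

The first inequality in \eqref{eq:step} is needed only at the single point $q_t$, and only up to an additive $r^2$. Whenever it fails, moving toward that point makes progress, as in the methods of \citet{FW56} and \citet{G66}.

\begin{lemma}\label{lem:loop}
Let $\cX$ be a convex set on which $\|x\|\le r$. Let $U$ be a matrix with $\|U\|_F^2\le6r^2t$, where $t\ge1$, and let $\beta$ be any map with values in $\cX$. From any starting point in $\cX$, at most $\lceil24t\ln(6t)\rceil$ evaluations of $\beta$ suffice to find $x\in\cX$ and $u$ such that
\[
\|u\|\le1\qquad\text{and}\qquad\ip{u,U\beta(u)}\ge\|Ux\|-r^2.
\]
The point $x$ is an explicit convex combination of the starting point and values of $\beta$.
\end{lemma}

\begin{proof}
Put $R=r^2\sqrt{6t}$, so that $\|Ux\|\le R$ on $\cX$. Repeat the following step. If $\|Ux\|\le r^2$, return $x$ and $u=0$. Otherwise let $u=Ux/\|Ux\|$, and return $(x,u)$ if the required inequality holds. If it fails, move to $x'=x+\gamma(\beta(u)-x)$, where $\gamma=r^2\|Ux\|/(4R^2)\le1$. In that case
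\[
\|Ux'\|^2\le\|Ux\|^2-2\gamma r^2\|Ux\|+4\gamma^2R^2=\Bigl(1-\frac1{24t}\Bigr)\|Ux\|^2.
\]
Initially $\|Ux\|^2\le6tr^4$. After $\lceil24t\ln(6t)\rceil$ moves we therefore have $\|Ux\|\le r^2$, and the loop stops.
\end{proof}

Use this loop, with $\cX=\cP$ and $\beta=b$, to choose $(p_t,u_t)$ in Algorithm~\ref{alg:ls}. The increment then has inner product at most $r^2$ with $U_{t-1}$, so
\begin{equation}\label{eq:approx}
\|U_t\|_F^2\le\|U_{t-1}\|_F^2+2r^2+4r^2.
\end{equation}
By induction $\|U_t\|_F^2\le6r^2t$, so the lemma applies in every round. By \eqref{eq:regret}, Lemma~\ref{lem:online} holds with $\sqrt6$ in place of $2$. The bound of Theorem~\ref{thm:main} becomes $2\sqrt6\,(d+1)\sqrt T\le5(d+1)\sqrt T$.

Every move lowers $\|Ux\|^2$ by more than $r^4/(24t)$. Hence the loop stops at once from any point within that additive error of the minimum, and any convex solver of that accuracy may be used instead.

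\section{Omitted proofs}\label{app:proofs}

We begin with the extension to feature maps.

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $\cX=\conv m(\cP)$. Passing to its span can only decrease $D$, so assume that it spans $\R^D$. Apply Lemma~\ref{lem:basis} separately to $\cP\subset\R^d$ and to $\cX\subset\R^D$. Then $\|p\|\le\sqrt d$ on $\cP$, $\|\ell_t\|\le1$, and $\|x\|\le\sqrt D$ on $\cX$. Every deviation is represented by a matrix $M$ with $M\cX\subseteq\cP$, so $\|M\|_F\le\sqrt d$. This includes the identity deviation, whose matrix we call $J$.

Start from $U_0=0\in\R^{d\times D}$. In round $t$, obtain $(x_t,u_t)$ from Lemma~\ref{lem:loop} with $U=U_{t-1}$, $r=\sqrt D$, and $\beta=m\circ b$, starting at a point of $m(\cP)$. The convex combination it returns is a distribution $\mu_t$ on $\cP$ with $\E_{p\sim\mu_t}m(p)=x_t$. Play $\mu_t$ and set
\[
U_t=U_{t-1}+\ell_tx_t^\top-u_t\beta(u_t)^\top.
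\]
The increment has norm at most $2r$ and inner product at most $r^2$ with $U_{t-1}$. So \eqref{eq:approx} holds, and $\|U_t\|_F^2\le6Dt$ by induction. Since $J\beta(u_t)=b(u_t)$ and $M\beta(u_t)\in\cP$, we have $\ip{u_t,(J-M)\beta(u_t)}\le0$. The regret against $M$ is therefore
\[
\sum_{t=1}^T\ip{\ell_t,(J-M)x_t}\le\ip{J-M,U_T}\le2\sqrt d\cdot\sqrt{6DT}\le5\sqrt{dDT}.\qedhere
\]
\end{proof}

We finish with the two lemmas of Section~\ref{sec:lb}.

\begin{proof}[Proof of Lemma~\ref{lem:follow}]
Let $c_i$ be the expected sum of $\frac12\sum_{i'>i}x_{t,i'}$ over the rounds of phase $i$, and note that $c_k=0$. The learner's expected loss on the first factor is $-\alpha T-\sum_ic_i$. The point $e_k$ has loss at most $-1/2$ in every round, so the deviation $(x,y)\mapsto(e_k,y)$ gives
\[
\alpha T+\sum_{i=1}^{k-1}c_i\ge\frac T2-\rho.
\]
Next fix $i$, and consider the deviation that keeps $y$ and replaces $x$ by
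\[
(x_1,\dots,x_{i-1},\,x_i+\dots+x_k,\,0,\dots,0)\in B_1^k.
\]
It saves nothing before phase $i$, since coordinates $i,\dots,k$ have equal losses then. During phase $i$ it saves $c_i$ in expectation. The regret bound at the end of that phase gives $c_i\le\rho$. Hence $\alpha T\ge T/2-k\rho$.
\end{proof}

The last proof is a variant of the fourth moment method~\citep{B97}.

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Let $j(t)$ be the index of the block of round $t$ within its phase, and put $Z_{ij}=\sum_{t:j(t)=j}\sigma_tx_{t,i}$. For every matrix $N$ with entries in $[-1,1]$, the map $(x,y)\mapsto(x,Nx)$ is an endomorphism of $\cP$. The regret against it is
\[
\sum_t\sigma_ty_{t,j(t)}-\sum_{i,j}N_{ji}Z_{ij}.
\]
The sign $\sigma_t$ is independent of the history and of $(x_t,y_t)$, so the first sum has mean zero. Choosing $N$ in hindsight gives $\rho\ge\sum_{i,j}\E|Z_{ij}|$.

Fix $i$ and $j$, and let
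\[
W=\sum_{t\in\mathcal T_{ij}}\sigma_tx_{t,i},\qquad S=\sum_{t\in\mathcal T_{ij}}\sigma_t.
\]
The partial sums of $Z_{ij}$ form a martingale, so each has expected absolute value at most $\E|Z_{ij}|$. Since $W$ is a difference of two of them, $\E|W|\le2\E|Z_{ij}|$.

Orthogonality of martingale differences gives $\E[WS]=h\alpha_{ij}$ and $\E W^2\le h$. Also $\E S^4\le3h^2$. Applying Cauchy--Schwarz twice,
\[
h^2\alpha_{ij}^2\le\E|W|\cdot\E\bigl[|W|S^2\bigr]\le\E|W|\cdot\sqrt{\E W^2\cdot\E S^4}\le\sqrt3\,h^{3/2}\,\E|W|.
\]
Thus $\E|Z_{ij}|\ge\alpha_{ij}^2\sqrt h/(2\sqrt3)$. Sum over $i$ and $j$, using $\sum_{i,j}\alpha_{ij}^2\ge k^2\alpha^2$ and $k^2\sqrt h=k\sqrt T$.
\end{proof}

\end{document}
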